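# Pricing of American options with many exercise dates at the rate of a single regression problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

An American option with $T$ exercise dates is to be priced from $n$ simulated paths of a $d$-dimensional Markov process. For $p$-smooth continuation values, regression-based Monte Carlo methods attain the usual nonparametric rate when $T$ is fixed, but their error bounds grow polynomially or exponentially in $T$. We show that this growth can be avoided. If the marginal densities are bounded away from zero, a penalized estimate recovers all $T$ continuation values in supremum norm at the rate $n^{-p/(2p+d)}$, up to a power of $\log(nT)$. No further condition on the transition probabilities is needed, and $T$ may be far larger than $n$. The same rate holds for the price and for an exercise rule. If the densities are bounded below by $\kappa$, the minimax rate for the price is $(\min\{T,1/\kappa,n\}/n)^{p/(2p+d)}$ up to such logarithmic factors. For $p\le1$ we also obtain a distribution-free bound. Finally, estimates that use only independent one-step transitions can be inconsistent under the same assumptions.

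*AMS classification:* Primary 62G08, 60G40; secondary 91G60, 65C05, 62C20.

*Key words and phrases:* American options, complexity penalties, martingales, minimax rate of convergence, number of exercise dates, optimal stopping.

## 1 Introduction

Regression-based Monte Carlo methods solve one regression problem per exercise date, and each problem inherits the error of the previous one. Daily exercise, or an approximation of continuous exercise, leads to very many dates. It is therefore a basic question whether the number of simulated paths has to grow with the number of dates.

Let $X_0,\dots,X_T$ be a Markov process with values in $[0,1]^d$, not necessarily homogeneous in time. Let $f_0,\dots,f_T:[0,1]^d\to[0,1]$ be known measurable discounted payoffs. The price of the option is

$$V_0=\sup_\tau \mathbf E\{f_\tau(X_\tau)\},\tag{1}$$

where $\tau$ runs through the stopping times with values in $\{0,\dots,T\}$. The continuation values are given by $q_T=0$ and

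$$q_t(x)=\mathbf E\{v_{t+1}(X_{t+1})\mid X_t=x\},\qquad v_t=\max\{f_t,q_t\}.\tag{2}$$

We have $V_0=\mathbf E\,v_0(X_0)$, and it is optimal to stop as soon as $f_t\ge q_t$.

Tsitsiklis and Van Roy (2001) and Longstaff and Schwartz (2001) estimate the $q_t$ backwards in time by linear regression. Nonparametric versions were analyzed by Egloff (2005), Egloff, Kohler and Todorovic (2007), Belomestny (2011a) and Zanger (2020). Our starting point is Kohler and Krzyżak (2009), who treat general least squares estimates with complexity penalties. They bound the error by a complexity term plus the largest approximation error of the true continuation values.

In their result $T$ is fixed. Each step of the induction multiplies the inherited error by a constant larger than one, so the hidden factor is exponential in $T$. Even for exact orthogonal projections, the bound of Tsitsiklis and Van Roy (2001) is $\sqrt T$ times the largest approximation error. Sample sizes that hardly depend on $T$ are known in other settings: independent payoffs (Jin et al. (2024)), finite time-homogeneous models (Ren et al. (2021)), and nested simulation from prescribed states (Chen and Goldberg (2018)).

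In this article we prove a bound of the same form as that of Kohler and Krzyżak (2009), for piecewise polynomials, in which the exponential factor is replaced by $\log(nT)$. When the marginal densities are bounded below, the $T$ nested regression problems together need no more paths than one of them, up to logarithmic factors. This holds although no regularity in $t$ is assumed, so that the class of all sequences of smooth functions has $T$ times the metric entropy of one smoothness class. Lower bounds show that both a condition on the marginals and the use of whole paths are needed.

The estimate is not recursive. It chooses the simplest sequence of functions whose residuals in (2) pass a family of martingale tests. Fitting under residual constraints is an idea from nonparametric regression (Nemirovski (2000), Davies and Kovac (2001)). Testing dynamic programming residuals against weight functions is used in reinforcement learning (Xie and Jiang (2020), Zanette and Wainwright (2022)). Our weights resemble those in Doob's upcrossing argument.

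The new step is Lemma 1. It describes the level sets of the error by pieces of the sample paths, and shows that raising the level slightly halves the length of the description. It is related in spirit to sample compression (Littlestone and Warmuth (1986)) and to the counting of small cuts in graphs (Karger (1999)).

The results concern the number of paths. We do not have a polynomial-time algorithm for the estimate, and we report no simulations.

**1.1 Notation.** Throughout, $n\ge2$ and

$$\Lambda=\lceil\log_2(4nT)\rceil\ge3 .$$

Maxima and minima over $t$ extend over $\{0,\dots,T-1\}$. We write $\|\cdot\|_\infty$ for the supremum norm on $[0,1]^d$, $\pi_l$ for the partition of $[0,1]^d$ into dyadic cubes of side $2^{-l}$, and $A_l(x)$ for the cube of $\pi_l$ containing $x$. Let $p=k+\beta$ with $k\in\mathbb N_0$ and $0<\beta\le1$. A function is $(p,C)$-smooth if its partial derivatives of order $k$ are Hölder continuous with exponent $\beta$ and constant $C$. The letter $c$ denotes positive constants that do not depend on $n$, $T$, $\kappa$ or the process, and may change from line to line.

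**1.2 Outline of the paper.** Section 2 introduces the estimate. Section 3 contains the error bound, its applications and the lower bounds. The two theorems are proved in Section 4.

## 2 Definition of the estimate

The data are $n$ independent copies $(X_{i,0},\dots,X_{i,T})$, $i=1,\dots,n$, of the process. The same paths are used for all dates. A *site* is a pair $(i,t)$ with $1\le i\le n$ and $0\le t<T$.

Fix $l\in\{0,\dots,\Lambda\}$. Two sites belong to the same *block* if they have the same date and their paths lie in the same cube of $\pi_l$ at that date. A block $B$ has *class* $\nu$ if $2^\nu\le|B|<2^{\nu+1}$. Let $B(i,t)$ be the block containing $(i,t)$, and set

$$\gamma_i=\max_t\frac1{|B(i,t)|},\qquad \Gamma_l=\sum_{i=1}^n\gamma_i .$$

A *tube* is a quadruple of integers $(r,t_1,t_2,\nu)$ with $1\le r\le n$, $0\le t_1\le t_2<T$ and $0\le\nu<\Lambda$. Its *weight* is $2^\nu$. It *covers* those blocks of class $\nu$ that contain one of the sites $(r,t_1),\dots,(r,t_2)$. For a set $\mathcal S$ of tubes, let $W(\mathcal S)$ be its total weight and $[\mathcal S]$ the union of the blocks it covers. The collection of all tubes is deterministic. Whether $(i,t)\in[\mathcal S]$ depends only on $X_{1,t},\dots,X_{n,t}$.

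A *test* is a pair $(\mathcal S,\mathcal D)$ of sets of tubes. It defines an array $w$ by $w_{i,-1}=0$ and

$$w_{i,t}=\begin{cases}1&\text{if }(i,t)\in[\mathcal D]\text{ and }\big(w_{i,t-1}=1\text{ or }(i,t)\in[\mathcal S]\big),\\0&\text{otherwise.}\end{cases}\tag{3}$$

Thus a path is switched on in $[\mathcal S]\cap[\mathcal D]$ and stays on until it leaves $[\mathcal D]$. Let $I(w)$ be the set of paths that are ever switched on.

For an array $g=(g_{i,t})$ with entries in $[0,1]$, put $g_{i,T}=0$ and define the residuals

$$R_{i,t}(g)=\max\{f_{t+1}(X_{i,t+1}),g_{i,t+1}\}-g_{i,t}.$$

We call $g$ *admissible* if, for every $l\in\{0,\dots,\Lambda\}$ and every test,

$$\Big|\sum_{i,t}w_{i,t}R_{i,t}(g)\Big|\le17\Lambda^2\Big(\big(W(\mathcal S)+W(\mathcal D)\big)\sum_{i\in I(w)}\gamma_i\Big)^{1/2}.\tag{4}$$

The admissible arrays form a compact set.

Fix $M\in\mathbb N_0$. Let $\mathcal G_l$ be the space of functions that are, on each cube of $\pi_l$, polynomials of degree at most $M$ in each variable. Given penalties $pen(l)\in[0,\infty]$, choose $(\hat l,\hat s,\hat g)$ to minimize

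$$\max_{i,t}|g_{i,t}-s_t(X_{i,t})|+pen(l)\tag{5}$$

over $l\in\{0,\dots,\Lambda\}$, $s_0,\dots,s_{T-1}\in\mathcal G_l$ and admissible $g$. Any measurable choice of minimizer may be used. The estimate is

$$\hat q_t=\max\{0,\min\{1,\hat s_t\}\}\quad(t<T),\qquad \hat q_T=0 .$$

If no array is admissible or all penalties are infinite, we set $\hat q_t=0$.

We use two penalties. Let $j$ be the least nonnegative integer with $2^j\ge16dM^2\Lambda$, and let

$$K_l=\min_t\min_{A\in\pi_l}\#\{i:X_{i,t}\in A\}.$$

With $1/0=\infty$, define

$$pen_\infty(l)=\frac{170\Lambda^3}{\sqrt{K_{l+j}}},\qquad pen_2(l)=250\Lambda^{7/2}\sqrt{\frac{\Gamma_l+2^{ld}}n}.$$

Both are computed from the data.

## 3 Theoretical results

### 3.1 Main result

The largest approximation error of the continuation values is

$$a_l=\max_t\inf_{s\in\mathcal G_l}\|s-q_t\|_\infty .$$

We also need the event that, for all $t<T$, $l\le\Lambda$ and $A\in\pi_l$,

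$$\mathbf P_{X_t}(A)\ge\frac{24\Lambda}n\quad\Longrightarrow\quad\#\{i:X_{i,t}\in A\}\ge\frac n2\,\mathbf P_{X_t}(A).\tag{6}$$

At most $nT$ triples $(t,l,A)$ satisfy the premise. By Chernoff's bound, (6) therefore fails with probability at most $nTe^{-3\Lambda}\le1/(4nT)$.

**Theorem 1** *Let $X_0,\dots,X_T$ be any Markov process in $[0,1]^d$, and let $0\le f_t\le1$. There is an event of probability at least $1-1/(nT)$ on which (6) and the following assertions hold.*

*a) For any $M$, the estimate with penalty $pen_\infty$ satisfies*

$$\max_t\|\hat q_t-q_t\|_\infty\le32\Lambda\min_{0\le l\le\Lambda}\big(pen_\infty(l)+a_l\big).$$

*b) For $M=0$ and penalty $pen_2$, both*

$$\Big(\frac1n\sum_{i=1}^n\max_t|\hat q_t(X_{i,t})-q_t(X_{i,t})|^2\Big)^{1/2}\quad\text{and}\quad\max_t\Big(\int|\hat q_t-q_t|^2\,d\mathbf P_{X_t}\Big)^{1/2}$$

*are at most $32\Lambda\min_{0\le l\le\Lambda}\big(pen_2(l)+a_l\big)$.*

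**Remark 1.** The stochastic term in a) is, up to logarithms, the standard error of one average over one cube at one date. Neither this term nor the approximation error is summed over the dates. Only the true continuation values have to be well approximated. Nothing is required of the conditional expectations of other functions.

### 3.2 Application to densities bounded away from zero

**Corollary 1** *Assume that for every $t<T$ the variable $X_t$ has a density which is at least $\kappa>0$ on $[0,1]^d$, and that $q_t$ is $(p,C)$-smooth with $p\le M+1$. Use the penalty $pen_\infty$, and set*

$$\varepsilon_n=c_1\Lambda\Big(\frac{\Lambda^{6+d}}{\kappa n}\Big)^{p/(2p+d)}$$

*with a suitable $c_1=c_1(p,C,d,M)$. With probability at least $1-1/(nT)$,*

$$\max_t\|\hat q_t-q_t\|_\infty\le\varepsilon_n .\tag{7}$$

*In this case $\max\{f_0(x),\hat q_0(x)\}$ is within $\varepsilon_n$ of the price $v_0(x)$ for every initial state $x$. Moreover, on a new path the rule*

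$$\hat\tau=\min\{t\le T:f_t(X_t)\ge\hat q_t(X_t)-\varepsilon_n\}$$

*satisfies, given the data, $\mathbf E\{f_{\hat\tau}(X_{\hat\tau})\mid X_0=x\}\ge v_0(x)-2\varepsilon_n$ for every $x$.*

The estimates $\hat q_t$ do not depend on $p$, $C$ or $\kappa$. If $T$ is bounded by any fixed power of $n$, then (7) is, up to a power of $\log n$, the optimal rate of Stone (1982) for a single regression function.

**Proof.** Put $b=(\Lambda^{6+d}/(\kappa n))^{1/(2p+d)}$. The error never exceeds one, so after enlarging $c_1$ we may assume that $b$ is below any given constant. Choose $l$ with $b\le2^{-l}<2b$. Since $2^j\le c\Lambda$, each cube of $\pi_{l+j}$ has at each date probability at least

$$c\kappa(b/\Lambda)^d=\frac{c\Lambda^6}{nb^{2p}}\ge\frac{24\Lambda}n .$$

In particular $l+j\le\Lambda$. Now (6) gives $K_{l+j}\ge c\Lambda^6b^{-2p}$, so $pen_\infty(l)\le cb^p$. Taylor's formula gives $a_l\le cb^p$. Theorem 1 a) yields (7), and with it the claim about the price.

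For $t<\hat\tau$ we have $f_t(X_t)<q_t(X_t)$. By (2), the process $v_t(X_t)$ stopped at $\hat\tau$ is therefore a martingale. At time $\hat\tau$ we have $f_{\hat\tau}\ge q_{\hat\tau}-2\varepsilon_n$, hence $f_{\hat\tau}\ge v_{\hat\tau}-2\varepsilon_n$. This proves the last claim. □

### 3.3 Application to arbitrary distributions

Define the *effective number of dates* by

$$T^*=\max\Big\{1,\ \sup_{l\ge0}\,2^{-ld}\,\mathbf E\max_t\frac1{\mathbf P_{X_t}(A_l(X_t))}\Big\}.$$

Bounding the maximum over $t$ by the sum shows that $T^*\le T$ always. If the densities are at least $\kappa$, then $T^*\le1/\kappa$. The latter bound remains true when $X_0$ is constant.

**Corollary 2** *Let the process be arbitrary, and let all $q_t$ be $(p,C)$-smooth with $p\le1$. For $M=0$ and penalty $pen_2$,*

$$\mathbf E\max_t\int|\hat q_t-q_t|^2\,d\mathbf P_{X_t}\le c_2\Lambda^2\Big(\frac{\Lambda^8\,T^*}n\Big)^{2p/(2p+d)},$$

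*where $c_2=c_2(p,C,d)$. If $X_0=x_0$ almost surely, the same bound holds for $\mathbf E|\max\{f_0(x_0),\hat q_0(x_0)\}-V_0|^2$.*

**Proof.** Blocks are nonempty, so (6) implies $|B(i,t)|\ge n\mathbf P_{X_t}(A_l(X_{i,t}))/(24\Lambda)$ for all sites. The expectation of $\Gamma_l$ over the event (6) is thus at most $24\Lambda2^{ld}T^*$. By Theorem 1 b), for each $l\le\Lambda$ the left-hand side is at most

$$\frac1{nT}+c\Lambda^2\Big(\frac{\Lambda^8T^*2^{ld}}n+2^{-2pl}\Big).$$

If $\Lambda^8T^*>n$ the assertion is trivial. Otherwise take $2^{-l}$ of the order $(\Lambda^8T^*/n)^{1/(2p+d)}$. The bound for the price follows from the term $t=0$. □

### 3.4 Lower bounds

In the next theorem an estimate may depend on the payoffs and on all parameters, but it has access to the process only through the data.

**Theorem 2** *There are positive constants $C,c_3,c_4,n_0$, depending only on $p$ and $d$, such that the following holds for $n\ge n_0$.*

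*a) Let $T\ge2$ and $0<\kappa\le1/3$. There are payoffs such that every estimate $\hat V_0$ based on $n$ independent paths satisfies*

$$\mathbf P\Big\{|\hat V_0-V_0|\ge\frac{c_3}{\log n}\Big(\frac{\min\{T,1/\kappa,n\}}n\Big)^{p/(2p+d)}\Big\}\ge\frac14$$

*for some process with $(p,C)$-smooth continuation values, densities at least $\kappa$ at all dates $t<T$, and $q_0\equiv V_0$.*

*b) Let $d>2p+1$ and $T\ge c_4n^{4p/(d-1-2p)}$. Suppose that the data consist of $n$ copies of $(X_t,X_{t+1})$ for each $t<T$, all $nT$ pairs being independent. There are payoffs such that every estimate $\hat q_0$ satisfies*

$$\mathbf P\Big\{\int|\hat q_0-q_0|^2\,d\mathbf P_{X_0}\ge\frac1{64}\Big\}\ge\frac14$$

*for some process with uniform marginals and $(p,C)$-smooth continuation values.*

Part a) shows that the powers of $n$, $\kappa$ and $T^*$ in Corollaries 1 and 2 cannot be improved. Part b) applies to every estimate in Kohler and Krzyżak (2009), whatever the function spaces and penalties, since those estimates use only such pairs. In that situation Corollary 1 attains the optimal rate, up to logarithms, from the same number $nT$ of transitions.

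### 3.5 Remarks

**Remark 2.** For every $p$, for $C$ as in Theorem 2, and for $T\ge2$ and $\kappa\le1/3$, the minimax error for $V_0$ is

$$\big(\min\{T,1/\kappa,n\}/n\big)^{p/(2p+d)}$$

up to powers of $\log(nT)$. The lower bound is Theorem 2 a). The upper bound with $1/\kappa$ follows from (7) by averaging $\max\{f_0,\hat q_0\}$ over the $X_{i,0}$.

The upper bound with $T$ follows from a standard search over stopping rules (cf. Belomestny (2011b)). The $(p,C)$-smooth functions with values in $[0,1]$ have an $\varepsilon$-net in supremum norm of size $\exp(c\varepsilon^{-d/p})$. Substituting its elements for the $\hat q_t$ in $\hat\tau$, with margin $\varepsilon$, gives $\exp(cT\varepsilon^{-d/p})$ rules, one of which loses at most $2\varepsilon$. By Hoeffding's inequality, the largest empirical mean payoff of these rules has expected error at most $2\varepsilon+c(T\varepsilon^{-d/p}/n)^{1/2}$. Now take $\varepsilon=(T/n)^{p/(2p+d)}$.

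**Remark 3.** The assumptions of Corollary 1 can hold with constants independent of $T$. For example, observe a normally reflected Brownian motion in the cube, started from the uniform distribution, on any time grid. Then $\kappa=1$, and synchronous coupling shows that a common Lipschitz constant of the payoffs is also one of the $q_t$.

**Remark 4.** The powers of $\Lambda$ have not been optimized. We do not know whether Corollary 2 extends to $p>1$.

## 4 Proofs

### 4.1 A deterministic lemma

The first lemma says that two admissible arrays are close if their difference is nearly constant on blocks.

**Lemma 1** *Fix $l\le\Lambda$. Let $g$ and $g'$ be admissible, and put $z=g-g'$. Assume that any two values of $z$ in the same block differ by at most $\omega\ge0$. Then for every $y>0$,*

$$\#\Big\{i:\max_t|z_{i,t}|>3\Lambda(\omega+170\Lambda^3y)\Big\}\le\frac2{y^2}\sum_{i:\gamma_i>y^2}\gamma_i .\tag{8}$$

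*Consequently,*

$$\max_{i,t}|z_{i,t}|\le3\Lambda\Big(\omega+170\Lambda^3\max_i\sqrt{\gamma_i}\Big),\tag{9}$$

$$\Big(\frac1n\sum_i\max_t z_{i,t}^2\Big)^{1/2}\le3\Lambda\Big(\omega+250\Lambda^{7/2}\sqrt{\Gamma_l/n}\Big).\tag{10}$$

**Proof.** Set

$$\delta=170\Lambda^3y,\qquad\Delta=\omega+\delta,\qquad U_0=y^{-2}\sum_{i:\gamma_i>y^2}\gamma_i .$$

For $a\ge0$, let $H(a)$ be the union of the blocks on which the minimum of $z$ exceeds $a$. Thus $z>a$ on $H(a)$, and $z\le a+\omega$ outside $H(a)$. For $0\le a\le b$, a set $\mathcal D$ of tubes is called an *$(a,b)$-cover* if

$$H(b)\subseteq[\mathcal D]\subseteq H(a).$$

A *run* of a test is a maximal sequence of consecutive sites of one path on which $w=1$.

*First step.* Let $\mathcal D$ be an $(a,b)$-cover, and let $[\mathcal S]\subseteq H(b+\Delta)$. We show that the total number $U$ of runs of the test $(\mathcal S,\mathcal D)$ satisfies

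$$U\le\max\Big\{U_0,\ \frac{W(\mathcal S)+W(\mathcal D)}{12\Lambda^2}\Big\}.\tag{11}$$

The map $u\mapsto\max\{f,u\}$ is nondecreasing and 1-Lipschitz. Hence there are $\theta_{i,t}\in[0,1]$ with

$$R_{i,t}(g')-R_{i,t}(g)=z_{i,t}-\theta_{i,t+1}z_{i,t+1}.$$

The sum of these terms over a run $(i,\alpha),\dots,(i,\beta-1)$ equals

$$z_{i,\alpha}+\sum_{\alpha<t<\beta}(1-\theta_{i,t})z_{i,t}-\theta_{i,\beta}z_{i,\beta}.$$

The run starts in $[\mathcal S]$, so $z_{i,\alpha}>b+\Delta$. It lies in $[\mathcal D]$, where $z>0$, so the middle sum is nonnegative. Finally, either $\beta=T$ and $z_{i,\beta}=0$, or $(i,\beta)\notin[\mathcal D]$ and $z_{i,\beta}\le b+\omega$. Each run therefore contributes at least $\delta$. Applying (4) to $g$ and to $g'$ gives

$$\delta U\le34\Lambda^2\Big(\big(W(\mathcal S)+W(\mathcal D)\big)\sum_{i\in I(w)}\gamma_i\Big)^{1/2}.$$

Since $|I(w)|\le U$, the last sum is at most $y^2(U+U_0)$. If $U>U_0$, it is at most $2y^2U$. Squaring then yields (11), because $2\cdot34^2/170^2<1/12$.

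*Second step.* We show that for every $(a,b)$-cover $\mathcal D$ there is an $(a,b+\Delta)$-cover $\mathcal D'$ with

$$W(\mathcal D')\le\max\{3\Lambda^2U_0,\ W(\mathcal D)/2\}.\tag{12}$$

We first construct a set $\mathcal S$, date by date. Suppose its tubes for the dates before $t$ have been chosen, so that the values $w_{i,t-1}$ of the test $(\mathcal S,\mathcal D)$ are determined. Consider each block $B\subseteq H(b+\Delta)$ of date $t$, and note that $B\subseteq[\mathcal D]$. If fewer than half of its paths have $w_{i,t-1}=1$, add to $\mathcal S$ one tube $(r,t,t,\nu)$, where $(r,t)\in B$ and $\nu$ is the class of $B$. This tube covers exactly $B$, has weight at most $|B|$, and starts at least $|B|/2$ new runs.

Let $U$ be the number of runs of the resulting test. The construction ensures that $W(\mathcal S)\le2U$, and that $w=1$ on at least half of every block in $H(b+\Delta)$. From (11) we obtain

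$$U\le\max\{U_0,\ W(\mathcal D)/(6\Lambda^2)\}.\tag{13}$$

Next let $\nu$ be a class that occurs in $H(b+\Delta)$. Each block of this class in $H(b+\Delta)$ meets at least $2^{\nu-1}$ different runs. In particular $2^\nu\le2U$. Draw

$$m_\nu=\lceil2^{1-\nu}U\Lambda\rceil$$

runs independently and uniformly. A given such block is missed by all of them with probability at most $e^{-\Lambda}$. There are at most $nT<e^\Lambda$ blocks, so some choice of $m_\nu$ runs meets them all. For each chosen run $(r,\alpha),\dots,(r,\beta-1)$, put the tube $(r,\alpha,\beta-1,\nu)$ into $\mathcal D'$. These tubes have total weight at most

$$2^\nu m_\nu\le2U\Lambda+2U\le3U\Lambda .$$

Doing this for all classes gives $H(b+\Delta)\subseteq[\mathcal D']$ and $W(\mathcal D')\le3\Lambda^2U$. All runs lie in $[\mathcal D]$, which is a union of blocks, so $[\mathcal D']\subseteq[\mathcal D]\subseteq H(a)$. Now (13) implies (12).

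*Third step.* We show that for every $a\ge0$ there is an $(a,a+\Lambda\Delta)$-cover of weight at most $3\Lambda^2U_0$.

Taking one single-date tube for each block in $H(a)$ gives an $(a,a)$-cover of weight at most $nT$. After $\Lambda$ applications of the second step, the weight is at most $\max\{3\Lambda^2U_0,2^{-\Lambda}nT\}$. The weight is an integer and $2^{-\Lambda}nT<1$, so the claim follows.

*Fourth step.* By the third step, choose a $(0,\Lambda\Delta)$-cover $\mathcal D$ and a $((\Lambda+1)\Delta,(2\Lambda+1)\Delta)$-cover $\mathcal S$, each of weight at most $3\Lambda^2U_0$. By (11), the test $(\mathcal S,\mathcal D)$ has at most $U_0$ runs.

A site with $z_{i,t}>3\Lambda\Delta$ belongs to $H((2\Lambda+1)\Delta)\subseteq[\mathcal S]\cap[\mathcal D]$, and hence to a run. So at most $U_0$ paths contain such a site. Exchanging $g$ and $g'$ completes the proof of (8).

The choice $y^2=\max_i\gamma_i$ gives (9). For (10), put

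$$\zeta_i=\frac{(\max_t|z_{i,t}|-3\Lambda\omega)^+}{510\Lambda^4}.$$

We use (8) for $y\ge n^{-1/2}$, together with $1/n\le\gamma_i\le1$:

$$\sum_i\zeta_i^2=\int_0^\infty2y\,\#\{i:\zeta_i>y\}\,dy\le1+2\sum_i\gamma_i\log(n\gamma_i)\le2\Lambda\Gamma_l .$$

Since $170\sqrt2<250$, the triangle inequality gives (10). □

### 4.2 Admissibility of the continuation values

**Lemma 2** *With probability at least $1-3/(4nT)$, the array $q=(q_t(X_{i,t}))$ is admissible.*

**Proof.** Let $\mathcal F_t$ be generated by all $n$ paths up to date $t$, and write $\xi_{i,t}=R_{i,t}(q)$. Given $\mathcal F_t$, the variables $\xi_{1,t},\dots,\xi_{n,t}$ are independent and centered. They are $\mathcal F_{t+1}$-measurable and bounded by one in absolute value. Put

$$Q_{i,t}=\xi_{i,t}^2+\mathbf E\{\xi_{i,t}^2\mid\mathcal F_t\}\le2 .$$

*First step.* We bound $\sum_tQ_{i,t}$. By (2) and $q_{t+1}\le v_{t+1}\le1$,

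$$\begin{aligned}\mathbf E\{\xi_{i,t}^2\mid\mathcal F_t\}&=\mathbf E\{(1-v_{t+1}(X_{i,t+1}))^2\mid\mathcal F_t\}-(1-q_t(X_{i,t}))^2\\&\le\mathbf E\{(1-q_{t+1}(X_{i,t+1}))^2\mid\mathcal F_t\}-(1-q_t(X_{i,t}))^2 .\end{aligned}$$

Telescoping gives $\mathbf E\{\sum_{u\ge t}Q_{i,u}\mid\mathcal F_t\}\le2$ for all $t$.

At the first $t$ with $\sum_{u<t}Q_{i,u}>6k$, this sum is at most $6k+2$. By Markov's inequality, the remaining sum exceeds $4$ with conditional probability at most $1/2$. Induction on $k$ gives $\mathbf P\{\sum_tQ_{i,t}>6k\}\le2^{-k}$. Hence the event

$$\mathcal E=\Big\{\max_i\sum_tQ_{i,t}\le12\Lambda\Big\}$$

fails with probability at most $n4^{-\Lambda}\le1/(16nT)$.

*Second step.* Let $u=(u_{i,t})$ be a $\{0,1\}$-valued array such that $u_{i,t}$ is $\mathcal F_t$-measurable. As in Bercu and Touati (2008), the inequality $e^{x-x^2/2}\le1+x+x^2/2$, valid for all real $x$, implies

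$$\mathbf E\exp\Big(\lambda\sum_{i,t}u_{i,t}\xi_{i,t}-\frac{\lambda^2}2\sum_{i,t}u_{i,t}Q_{i,t}\Big)\le1\qquad(\lambda\in\mathbb R).$$

On $\mathcal E\cap\{|I(u)|=k\}$ the second sum is at most $12\Lambda k$. Optimizing over $\lambda$ gives, for $k,m\ge1$,

$$\mathbf P\Big\{\mathcal E,\ |I(u)|=k,\ \Big|\sum_{i,t}u_{i,t}\xi_{i,t}\Big|>12\Lambda\sqrt{km}\Big\}\le2e^{-6\Lambda m}.\tag{14}$$

*Third step.* For a given $l$ and a given test, let $w^{(\nu)}$ be the array (3) obtained by keeping only the tubes whose last coordinate is at least $\nu$. Let $m(\nu)$ be the number of tubes kept in $\mathcal S$ plus the number kept in $\mathcal D$. Since (3) is monotone in both sets,

$$w=w^{(0)}\ge w^{(1)}\ge\dots\ge w^{(\Lambda)}=0 .$$

So $u^{(\nu)}=w^{(\nu)}-w^{(\nu+1)}$ is an array as in the second step. It is determined by $l$, $\nu$ and the tubes kept, and it vanishes if $m(\nu)=0$.

The number of choices of $l$, $\nu$, $k$ and $m$ kept tubes is at most

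$$(\Lambda+1)\Lambda n\,(2nT^2\Lambda)^m\le e^{5\Lambda m}.$$

We apply (14) to all of them. Outside an event of probability at most

$$\frac1{16nT}+2\sum_{m\ge1}e^{-\Lambda m}\le\frac3{4nT},$$

we have, for all $l$, all tests and all $\nu$,

$$\Big|\sum_{i,t}u^{(\nu)}_{i,t}\xi_{i,t}\Big|\le12\Lambda\sqrt{|I(u^{(\nu)})|\,m(\nu)}.$$

A path $i\in I(u^{(\nu)})$ belongs to $I(w)$. It also meets a block of class $\nu$, so $\gamma_i>2^{-\nu-1}$. Therefore

$$|I(u^{(\nu)})|\le2^{\nu+1}\sum_{i\in I(w)}\gamma_i,\qquad m(\nu)\le2^{-\nu}\big(W(\mathcal S)+W(\mathcal D)\big).$$

Summing over the $\Lambda$ values of $\nu$ and using $12\sqrt2<17$ gives (4). □

### 4.3 Proof of Theorem 1

We work on the event that (6) holds and $q$ is admissible. By Lemma 2 it has probability at least $1-1/(nT)$.

Fix $l$ with finite penalty and $s_0,\dots,s_{T-1}\in\mathcal G_l$, and put

$$\rho=pen(l)+\max_t\|s_t-q_t\|_\infty .$$

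It suffices to bound the errors by $32\Lambda\rho$. Since $(l,s,q)$ competes in (5),

$$\max_{i,t}|\hat g_{i,t}-\hat s_t(X_{i,t})|+pen(\hat l)\le\rho .\tag{15}$$

Let $l'=\max\{l,\hat l\}$, $P_t=\hat s_t-s_t$ and $z=\hat g-q$. The spaces $\mathcal G_l$ are nested, so

$$P_t\in\mathcal G_{l'},\qquad pen(l')\le\rho,\qquad|z_{i,t}-P_t(X_{i,t})|\le2\rho .\tag{16}$$

*Part a).* Put $E=\max_t\|P_t\|_\infty$. By the Markov brothers' inequality, the first partial derivatives of $P_t$ within a cube of $\pi_{l'}$ are bounded by $2M^22^{l'}E$. Hence $P_t$ varies by at most $2dM^22^{-j}E\le E/(8\Lambda)$ on each cube of $\pi_{l'+j}$.

Since $pen_\infty(l')$ is finite, each of these cubes contains at least $K_{l'+j}\ge1$ sample points at each date. In particular $l'+j\le\Lambda$. Apply (9) at level $l'+j$ with $\omega=4\rho+E/(8\Lambda)$ to get

$$\max_{i,t}|z_{i,t}|\le15\Lambda\rho+\tfrac38E .$$

Comparing an arbitrary point with a sample point in its cube, and using (16), we find

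$$E\le\frac E{8\Lambda}+2\rho+15\Lambda\rho+\frac38E\le\frac E2+(15\Lambda+2)\rho .$$

Truncation does not increase the distance to $q_t$. Thus

$$\|\hat q_t-q_t\|_\infty\le E+\rho\le(30\Lambda+5)\rho\le32\Lambda\rho .$$

*Part b).* Here $P_t$ is constant on the cubes of $\pi_{l'}$, so (10) applies at level $l'$ with $\omega=4\rho$. Together with (15) it gives

$$\Big(\frac1n\sum_i\max_t|\hat q_t(X_{i,t})-q_t(X_{i,t})|^2\Big)^{1/2}\le15\Lambda\rho+\rho\le16\Lambda\rho .$$

For the second bound we may assume that $s_t$ has values in $[0,1]$. Then $\hat q_t-s_t$ is constant on the cubes of $\pi_{l'}$ and bounded by one. Its empirical $L_2$ norm is at most $(16\Lambda+1)\rho$. Separating the cubes of probability less than $24\Lambda/n$, and using (6) for the others, we obtain

$$\int|\hat q_t-s_t|^2\,d\mathbf P_{X_t}\le2(16\Lambda+1)^2\rho^2+\frac{24\Lambda2^{l'd}}n\le2(16\Lambda+1)^2\rho^2+\rho^2 .$$

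The $L_2$ error of $\hat q_t$ is therefore at most $\sqrt2(16\Lambda+1)\rho+2\rho\le32\Lambda\rho$. □

### 4.4 Proof of Theorem 2

By a *bump* on a cube we mean the rescaled copy of a fixed nonzero $C^\infty$ function with values in $[0,1]$ and compact support in the open unit cube. We write $\mathcal U(I)$ for the uniform distribution on $I$.

*Part a).* We use the moment matching method of Lepski, Nemirovski and Spokoiny (1999). It rests on the following fact (see also Cai and Low (2011)). There is an absolute constant $c>0$ such that for every $K\ge1$ there are probability measures $\sigma_0,\sigma_1$ on $[-1,1]$ with equal moments up to order $K$ and

$$\int|\theta|\,d\sigma_1-\int|\theta|\,d\sigma_0\ge c/K .\tag{17}$$

*First step: the processes.* Let $I_w,I_e,I_0,I_1$ be the slabs on which the first coordinate lies in $[0,\frac17]$, $[\frac27,\frac37]$, $[\frac47,\frac57]$ and $[\frac67,1]$, respectively. Fix $C^\infty$ functions $\varphi,\mu:[0,1]^d\to[0,1]$ such that $\varphi=1$ on $I_w$, $\varphi=0$ on the other three slabs, and $\mu=\frac12,0,1$ on $I_e,I_0,I_1$, respectively. Set

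$$m=\min\{T-1,\lfloor1/(3\kappa)\rfloor,n\},\qquad t_0=T-m,\qquad h=\tfrac17(m/n)^{1/(2p+d)},\qquad\varepsilon=h^p/2 .$$

Note that $m\ge\min\{T,1/\kappa,n\}/6$. Let $\psi_1,\dots,\psi_J$ be bumps on non-overlapping cubes of side $h$ in $I_e$, with $J$ of the order $h^{-d}$. For parameters $\theta_{t,k}\in[-1,1]$, where $t_0\le t<T$ and $k\le J$, put

$$\mu_t=\mu+\varepsilon\sum_k\theta_{t,k}\psi_k,\qquad\eta=\Big(1-\frac1m\Big)\mathcal U(I_w)+\frac1m\,\mathcal U([0,1]^d).$$

Let $X_0,\dots,X_{t_0}$ be independent, uniform before $t_0$, and with $X_{t_0}\sim\eta$. For $t\ge t_0$, given $X_t=x$, let $X_{t+1}$ have distribution

$$\varphi(x)\,\eta+(1-\varphi(x))\big(\mu_t(x)\,\mathcal U(I_1)+(1-\mu_t(x))\,\mathcal U(I_0)\big).$$

The payoffs are $f_t=0$ for $t<t_0$, $f_t=\frac12\mathbf 1_{I_e}$ for $t_0\le t<T$, and $f_T=\mathbf 1_{I_1}$.

For $t_0\le t<T$, the variable $X_t$ is drawn from $\eta$ with probability at least $(1-1/m)^{m-1}\ge1/e$. Its density is thus at least $1/(em)\ge\kappa$.

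The slabs $I_0$ and $I_1$ are absorbing and have values $0$ and $1$. With $\bar v_t=\int v_t\,d\eta$ we therefore get

$$q_t=\varphi\,\bar v_{t+1}+(1-\varphi)\mu+\varepsilon\sum_k\theta_{t,k}\psi_k\qquad(t_0\le t<T),$$

and $q_t\equiv\bar v_{t_0}=V_0$ for $t<t_0$. These functions are $(p,C)$-smooth for some $C=C(p,d)$.

On $I_e$ we have $v_t=\frac12+\varepsilon\sum_k\theta_{t,k}^+\psi_k$. Put $\beta=\int\varphi\,d\eta\in[1-1/m,1]$. Then

$$\bar v_t=\beta\bar v_{t+1}+\text{const}+\frac\varepsilon m\sum_k\theta_{t,k}^+\int\psi_k ,$$

where the constant does not depend on $\theta$. Hence

$$V_0=\text{const}+\sum_{t,k}b_{t,k}\theta_{t,k}^+,\tag{18}$$

where all $b_{t,k}$ lie between two positive constant multiples of $\varepsilon/N$, with $N=mJ$. Moreover $cn^{d/(2p+d)}\le N\le7^dn$.

*Second step: two priors.* Let $K=\lceil\log n\rceil$, and draw the $\theta_{t,k}$ independently, either all from $\sigma_0$ or all from $\sigma_1$. By (17), (18) and $\theta^+=(\theta+|\theta|)/2$, the two prior means of $V_0$ differ by some $D\ge c\varepsilon/K$. The prior variances are at most $c\varepsilon^2/N$. For large $n$, Chebyshev's inequality shows that under each prior $V_0$ is within $D/4$ of its mean with probability at least $7/8$.

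A path visits $I_e$ at most once during the dates $t_0,\dots,T-1$. Only the step after this visit depends on $\theta$. Code that step by $Y=1$ if it leads to $I_1$ and by $Y=-1$ otherwise, and condition on the paths up to these visits.

Suppose that cube $k$ is visited at date $t$ at the points $x_1,\dots,x_S$. Relative to fair signs, the corresponding $Y_1,\dots,Y_S$ have density

$$\prod_{i=1}^S\big(1+2\varepsilon\theta_{t,k}\psi_k(x_i)Y_i\big).$$

Expand this product and average over the two priors. The terms of degree at most $K$ agree, and distinct products of signs are orthonormal. So the total variation distance of the two mixtures is at most

$$\Big(\sum_{r>K}\binom Sr(2\varepsilon)^{2r}\Big)^{1/2}.$$

Here $S$ is binomial with mean at most $nh^d/m$, and $4\varepsilon^2nh^d/m\le1$. Hence $\mathbf E\binom Sr(2\varepsilon)^{2r}\le1/r!$.

The conditional mixtures are products over $(t,k)$. The total variation distance between the two distributions of the data is therefore at most $N(2/(K+1)!)^{1/2}$, which is below $1/4$ for large $n$.

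Now consider the test that selects the prior whose mean is nearer to $\hat V_0$. Its two error probabilities add up to at least $3/4$. It follows that the two probabilities of $|\hat V_0-V_0|\ge D/4$ add up to at least $1/2$. This proves a).

*Part b).* We hide a conserved quantity in the fine structure of the state. A related device is used by Foster et al. (2022) for lower bounds in reinforcement learning.

Write $x=(u,z)$, where $u$ is taken modulo one and $z\in[0,1]^{d-1}$. Divide $[0,1]^{d-1}$ into cubes of side $h$, with $1/h\in\mathbb N$, and let $\psi_h$ be the sum of their bumps. Take $f_t=0$ for $t<T$ and $f_T=(1+\cos2\pi u)/2$, and let $X_0$ be uniform.

Assign a sign to each date $t<T$ and each cube. Let $b_t(z)$ be $h^p\psi_h(z)$ times the sign of the cube containing $z$, and let $b_T=0$. The transition at date $t$ draws $z'$ uniformly and sets

$$u'=u+b_t(z)-b_{t+1}(z')\pmod 1 .$$

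The marginals are uniform. Since $u+b_t(z)$ is conserved,

$$q_t(u,z)=\tfrac12+\tfrac12\cos2\pi(u+b_t(z)).$$

Compare these processes with the one in which the signs occurring in a transition are drawn afresh and independently each time. It also has uniform marginals, and its continuation values are

$$q_t^\circ(u,z)=\tfrac12+\tfrac12\,r^{T-1-t}\cos(2\pi u)\cos(2\pi h^p\psi_h(z)),\qquad r=\int\cos^2(2\pi h^p\psi_h(z))\,dz .$$

All these functions are $(p,C)$-smooth for some $C=C(p,d)$.

For small $h$ we have $r\le1-ch^{2p}$. So for large $T$ we can choose $h$ of the order $T^{-1/(2p)}$ such that $r^{T-1}\le1/4$. For every choice of signs, the $L_2$ distance between $q_0$ and $q_0^\circ$ is then at least

$$\frac3{8\sqrt2}-\pi h^p\ge\frac14 .$$

Now choose the fixed signs independently and uniformly. The data involve at most $2n$ points of each date. If at every date their $z$-coordinates lie in different cubes, no sign is used twice, and the data have the same conditional distribution as under the comparison process. The total variation distance is thus at most

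$$2n^2Th^{d-1}\le cn^2T^{-(d-1-2p)/(2p)},$$

which is at most $1/2$ if $c_4$ is large enough.

Consider the test that decides for the comparison process when $\hat q_0$ is at $L_2$ distance less than $1/8$ from $q_0^\circ$. Its two error probabilities add up to at least $1/2$. Hence for one of the processes the $L_2$ error of $\hat q_0$ is at least $1/8$ with probability at least $1/4$. □
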